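# On the Price of Adaptive Sampling in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner buys labeled data from $K$ sources, each at its own price, and must stop once it can guarantee error $\epsilon$ on a target for which it holds unlabeled data. Known bounds on this cost are worst-case over all problems with a given transfer exponent. We ask instead that, on *every* problem, the cost be comparable to that of the cheapest valid purchase designed with full knowledge of the problem.

We determine the best ratio between these two costs, up to logarithmic factors. For VC dimension $d$, it is $K+\sqrt{Kd}$ with noiseless sources and $Kd$ under bounded noise. If source and target merely share a best classifier, it is $K\mathfrak s$, where $\mathfrak s$ is the star number, and no bound in terms of $d$ exists.

The noiseless result rests on a dimension-free principle. If some test rules out a family of classifiers with $n$ samples, then $O(n+n^2p)$ samples are likely to contain a counterexample to each member of source error at most $p$. With one source the ratio is therefore $\tilde\Theta(\sqrt d)$, for every hypothesis class.

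## 1 Introduction

Transfer learning involves deciding which data to pay for and when to stop. Hanneke and Kpotufe [1] showed that unlabeled target data can guide these decisions without knowledge of how source and target are related. The cost of their procedure is governed by the marginal transfer-exponent $\gamma$, and is compared with the hardest problem having that exponent. The problem at hand may be much easier, and with several sources the best purchase may combine sources that are useless individually.

We therefore compare a procedure, problem by problem, with an informed buyer. The buyer knows all distributions and the best classifier, and chooses sample sizes and a decision rule accordingly. Its rule must still be valid: on any other problem it may abstain, but must rarely return a bad classifier. Call the buyer's cost OPT. The smallest factor over OPT that a single procedure can guarantee is as follows.

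| Condition on the sources | Optimal ratio, worst class | Every class, $K=1$ |
|---|---|---|
| No noise | $\tilde\Theta(K+\sqrt{Kd})$ | $\tilde\Theta(\sqrt d)$ |
| Bounded noise | $\tilde\Theta(Kd)$ | between $\tilde\Omega(\sqrt d)$ and $\tilde O(d)$ |
| Shared best classifier | $\tilde\Theta(K\mathfrak s)$ | between $\tilde\Omega(\sqrt d+\mathfrak s/d^2)$ and $\tilde O(\mathfrak s)$ |

The upper bounds hold for all prices and assume no transfer exponent. They bear on three practical questions.

- **When to stop.** Without noise, waiting until all consistent classifiers nearly agree on the target loses only $\tilde O(\sqrt d)$ against any valid rule. Comparing problems two at a time, as is usual, gives $\tilde O(d)$. (Section 5.1)
- **Where to sample.** Spending more on sources that have refuted more classifiers reduces the ratio from $K\sqrt d$ to $K+\sqrt{Kd}$. With noise, an even split of the budget cannot be improved in the worst case. (Sections 4 and 5)
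- **Target labels.** If these are also for sale, adaptation costs a factor $d$ on them even without noise, since they can verify a guess directly. (Section 6)

The procedures are information-theoretic, and we make no claim about running time.

**Related Work.** The sampling-cost problem comes from [1, Section 6], and the choice among sources from [1, Appendix A.2]. Later work treats many sources [2] and finer measures of relatedness [3] at fixed sample sizes. Harding, Singh and Kandasamy [4] design minimax sampling plans for biased, costly sources.

Closest in spirit are Dughmi and Pour [5]. Without distribution shift, they show that supervised learners, including ERM, match every certifiable marginal-dependent guarantee after *squaring* the sample size, and that this is essentially necessary. Their birthday argument has a precursor in [6]. Theorem 3 refines that argument from $n^2$ to $n+n^2p$, which is what gives a ratio independent of $n$ up to logarithms. Validity with abstention under shift also appears in [7].

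Collaborative learning [8] achieves a cost additive in $d$ and $K$, and the second step of Algorithm 1 is in its spirit. Hanashiro, Shetty and Jaillet [9] show that bounded noise destroys this additivity, by hiding a hard testing problem in one source. Our lower bounds use the same plan.

Several tools are borrowed. Lemma 1 is a form of correlation rounding [10], which Blanc and Valiant [11] used to simulate sample-dependent adversaries by oblivious ones. The star number comes from active learning [12], and its relation to the VC dimension of closures is from [13]. Our moment matching follows lower bounds for support size [14] and for testing an orthant [15].

## 2 Setup and Definitions

Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. We take $\mathcal X$ finite; no bound depends on its size. The **star number** $\mathfrak s\ge d$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ such that, among these points, $h_j$ differs from $h_0$ exactly at $x_j$.

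The learner knows the target marginal $Q_X$, and can buy independent labeled points from sources $P_1,\dots,P_K$ at prices $c_1,\dots,c_K>0$. Write $c_{\min}=\min_i c_i$ and $R_P(h)=P(h(X)\ne Y)$.

**Distributional Conditions.** A **problem** is a tuple $I=(P_1,\dots,P_K;h^*)$ with **solution** $h^*\in\mathcal H$. We consider three nested models, in which the following holds for every $i$.

- **(NL)** $P_i(Y\ne h^*(X))=0$.
- **(BN)** $P_i(Y\ne h^*(X)\mid X)\le 1/3$.
- **(RCS)** $h^*$ minimizes $R_{P_i}$ over $\mathcal H$.

In each, $h^*$ is also a best classifier for the target, so the last model is the relaxed covariate shift of [1].

**Definition 1.** A procedure buys points sequentially and may stop with an output $\hat h$, not necessarily in $\mathcal H$. It is **$(\epsilon,\delta)$-valid** if on every problem of the model
$$\mathbb P\big(\text{it stops and } Q_X(\hat h\ne h^*)>\epsilon\big)\le\delta .$$

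Without target labels, this is equivalent to guaranteeing target excess risk at most $\epsilon$. Indeed, the excess risk is at most $Q_X(\hat h\ne h^*)$, with equality when the target is noiseless.

Our procedures use $Q_X$ only to compare distances $Q_X(g\ne g')$ with $\epsilon$. As in [1], an unlabeled sample of size $\tilde O(d/\epsilon)$ can replace it, at a constant factor in $\epsilon$. Throughout, $\delta\le0.1$, and $C,C',C_1,\dots$ are sufficiently large universal constants.

## 3 The Cost of a Transfer Problem

**Definition 2.** An **$\epsilon$-certificate** for $I$ is an $(\epsilon,0.1)$-valid procedure that buys fixed numbers $n_1,\dots,n_K$ of points, then outputs or abstains, and on $I$ outputs with probability at least $0.9$. It may depend on $I$ arbitrarily. Let $\mathrm{OPT}(I,\epsilon)$ be the least cost $\sum_i c_in_i$ of such a certificate.

We abbreviate $\mathrm{OPT}=\mathrm{OPT}(I,\epsilon/4)$. An $(\epsilon,\delta)$-valid procedure has **ratio** $\kappa$ if, on every problem with $\mathrm{OPT}<\infty$, it stops at cost at most $\kappa\cdot\mathrm{OPT}$ with probability at least $1-\delta$. Tildes hide powers of the logarithms of $K$, $d$ (or $\mathfrak s$), $1/\delta$ and $\mathrm{OPT}/c_{\min}$.

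A valid sequential procedure that stops at cost $B$ with probability $0.9$ yields a certificate with $n_i=\lfloor B/c_i\rfloor$. For bounded $K$, our results therefore also compare with all sequential procedures tailored to $I$.

Call $h\in\mathcal H$ **far** if $Q_X(h\ne h^*)>\epsilon/2$.

**Proposition 1 (From certificates to tests).** *An $\epsilon/4$-certificate for $I$ gives a test with the same sample sizes that accepts $I$ with probability at least $0.8$, and accepts any problem whose solution is far with probability at most $0.1$.*

*Proof.* Accept when there is an output within $\epsilon/4$ of $h^*$. Such an output is more than $\epsilon/4$ from every far classifier. ∎

In particular, if $\mathrm{OPT}=0$ then no classifier is far.

### 3.1 Examples and relation to transfer-exponents

**Example 1.** (Complementary sources) If a noiseless source $i$ has marginal exponent $\gamma$, that is, $Q_X(h\ne h^*)^\gamma\lesssim P_i(h\ne h^*)$ for all $h$, then $\mathrm{OPT}=\tilde O(c_id/\epsilon^\gamma)$. There is no converse. Two sources covering complementary halves of the target can both have $\gamma=\infty$ while their mixture has $\gamma=1$.

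**Example 2.** (Certifying is cheaper than learning) Let a noiseless source and the target be uniform on $d$ shattered points, with $\epsilon$ constant. Learning takes $\Omega(d)$ points. An informed buyer only tests that the source is the expected one, which takes $O(\sqrt d)$.

**Example 3.** (Evidence from many classifiers) Under (RCS), a far classifier is ruled out once it is shown to be suboptimal on a source. It may lose to each of $r$ others, on disjoint regions, by margins too small to detect separately. An informed buyer pools these comparisons, whereas an uninformed one does not know which to pool. This is how the star number enters.

## 4 Lower-Bounds

Here all prices equal $1$. We say that a class **forces ratio** $\kappa$ if, for some $Q_X$ and $\epsilon$, every $(\epsilon,0.1)$-valid procedure has a problem with $0<\mathrm{OPT}<\infty$ on which, with probability at least $1/2$, it does not stop before spending $\kappa\cdot\mathrm{OPT}$. In our constructions OPT is polynomial in $d$ or $\mathfrak s$. The proofs are in Appendix A.

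**Theorem 1 (Many sources).** *Let $K,d,\mathfrak s\ge1$.*

*(a) Under (NL), some class of VC dimension at most $d$ forces ratio $\tilde\Omega(K+\sqrt{Kd})$.*

*(b) Under (BN), some class of VC dimension at most $d$ forces ratio $\Omega(Kd)$.*

*(c) Under (RCS), some class of VC dimension $1$ and star number at most $\mathfrak s$ forces ratio $\tilde\Omega(K\mathfrak s)$.*

**Theorem 2 (Every class).** *Let $K=1$. Every class forces ratio $\tilde\Omega(\sqrt d)$ in each of the three models. Under (RCS), every class forces ratio $\tilde\Omega(\sqrt d+\mathfrak s/d^2)$, and hence $\tilde\Omega(\mathfrak s^{1/5})$.*

**Remark 1 (Tightness).** Theorems 4 and 5 match all parts of Theorem 1. With Theorem 2, they show that under (RCS) the optimal single-source ratio of every class is polynomially related to its star number, and is $\tilde\Theta(\mathfrak s)$ when $d$ is bounded. For halfplanes on $s$ points in convex position it is $\tilde\Theta(s)$, although $d\le3$.

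## 5 Upper-Bounds

### 5.1 Noiseless sources

A test may rule out a classifier without ever seeing it err, as in Example 2. The next theorem limits what this can save, and makes no reference to dimension.

**Theorem 3 (From tests to counterexamples).** *Let $I$ be noiseless and $\mathcal G\subset\mathcal H$. Suppose a test with sample sizes $n_1,\dots,n_K$ accepts $I$ with probability at least $0.8$, and accepts each noiseless problem with solution in $\mathcal G$ with probability at most $0.2$. Put*
$$\lambda(h)=\sum_i n_iP_i(h\ne h^*).$$
*Fix $t\ge1$, and draw at least $Ct\log^2(eK)\,n_i$ points from each $P_i$. With probability at least $0.4$, every $h\in\mathcal G$ with $\lambda(h)\le t$ errs on one of them.*

The idea is as follows. If $h$ survives $N$ points, their empirical distribution is a source for which $h$ is correct. A test with $n$ samples can recognize this source only through repeated points, which gives the known bound $N\lesssim n^2$. We construct a better source, which uses the sample only on mass $O(t/n)$ and takes the rest from the true source conditioned on $h=h^*$. Repetitions then require $N\lesssim tn$.

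**Lemma 1.** *Let $Z_1,\dots,Z_N$ be exchangeable on a finite set, with $\mathrm{KL}(\mathrm{Law}(Z)\|\zeta^N)\le\Delta$, and let $\ell\le N/4$. Then $\mathrm{KL}(\mathrm{Law}(Z_1,\dots,Z_\ell)\|\zeta^\ell)\le2\Delta\ell/N$. Moreover, for some $j<N/4$, with $W=(Z_1,\dots,Z_j)$ and $\nu=\mathrm{Law}(Z_{j+1}\mid W)$,*
$$\mathbb E\,\mathrm{KL}(\nu\|\zeta)\le\frac{2\Delta}N,\qquad \mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{j+1},\dots,Z_{j+\ell}\mid W)\,\|\,\nu^\ell\big)\le\frac{4\Delta\ell^2}{N^2}.$$

*Proof.* Let $a_j=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z_{j+1}\mid Z_{\le j})\|\zeta)$. By exchangeability,
$$a_{j+i}-a_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{j+i+1}\mid Z_{\le j+i})\,\|\,\mathrm{Law}(Z_{j+1}\mid Z_{\le j})\big)\ge0 .$$
The chain rule gives $\sum_{j<N}a_j\le\Delta$, so $a_j\le2\Delta/N$ for $j\le N/2$. This proves the first two bounds.

The last divergence equals $\sum_{i<\ell}(a_{j+i}-a_j)$. Summed over $0\le j<\lceil N/4\rceil$, its $i$-th term telescopes to at most $2i\Delta/N$. Its average over these $j$ is thus at most $4\Delta\ell^2/N^2$. ∎

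*Proof of Theorem 3.* Let $n=\sum_in_i$. If $n=0$ then $\mathcal G$ is empty, so assume $n\ge1$. Define a distribution $\mu$ on $\{*\}\cup([K]\times\mathcal X)$ by
$$\mu(*)=\tfrac12,\qquad\mu(i,x)=\frac{n_iP_i(X=x)}{2n}.$$
The set $D_h=[K]\times\{h\ne h^*\}$ has $\mu(D_h)=\lambda(h)/(2n)\le1/2$. Put
$$\ell=\lceil C_1n\log(eK)\rceil,\qquad N=\lceil C_2t\ell^2/n\rceil .$$
Let $E$ be the event that $N$ independent draws from $\mu$ miss $D_h$ for some $h\in\mathcal G$ with $\lambda(h)\le t$. By Chernoff's bound, with probability at least $0.9$ the draws contain at most $Nn_i/n\le Ct\log^2(eK)n_i$ points from each source $i$. It therefore suffices to show $\mathbb P(E)\le1/2$. Suppose not.

*- Conditioning.* Draw $S=(X_1,\dots,X_N)$ from $\mu^N$ conditioned on $E$. Let $h$ be the first witness of $E$ in a fixed order; it is a symmetric function of $S$. Given $S$, draw $G_1,\dots,G_N$ independently from $\mu(\cdot\mid D_h^c)$.

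The pairs $Z_k=(X_k,G_k)$ are exchangeable. Their joint density with respect to $(\mu\times\mu)^N$ is at most $2(1-\mu(D_h))^{-N}\le2e^{tN/n}$. So Lemma 1 applies with $\zeta=\mu\times\mu$ and $\Delta=2tN/n$, and
$$\ell/N\le1/C_2,\qquad\Delta\ell^2/N^2\le2/C_2.\tag{1}$$
Take $j,W,\nu$ from the lemma, and let $\nu_1,\nu_2$ be the marginals of $\nu$.

*- Thinning.* For each $k>j$, using independent coins, set

- $\tilde X_k=X_k$ with probability $(1-2\nu_2(X_k)/\nu_1(X_k))_+$, and $\tilde X_k=\bot$ otherwise;
- $\tilde G_k=G_k$ with probability $\min\{1,\nu_1(G_k)/(2\nu_2(G_k))\}$, and $\tilde G_k=\bot$ otherwise.

Consider four sequences indexed by $k=j+1,\dots,j+\ell$:

- $O^0$ is i.i.d. with law $\frac13\mu+\frac23\delta_\bot$;
- $O^1_k$ is $X_k$ with probability $1/3$, and $\bot$ otherwise;
- $O^2_k$ is $\tilde X_k$ with probability $1/3$, and $\tilde G_k$ otherwise;
- $O^3_k$ is $\tilde X_{J_k}$ with probability $1/3$, and $\tilde G_k$ otherwise, where the $J_k$ are independent and uniform on $\{j+1,\dots,N\}$.

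We show that consecutive sequences are close in total variation.

*- From $O^0$ to $O^1$.* Apply the first claim of Lemma 1 to $S$ alone, whose divergence from $\mu^N$ is at most $\log2$. Pinsker's inequality bounds the distance by $\sqrt{\ell/N}$.

*- From $O^1$ to $O^2$.* Suppose the $\ell$ pairs were i.i.d. from $\nu$ given $W$. Then both sequences would be i.i.d. with law $\frac13\nu_1+\frac23\delta_\bot$, because
$$\tfrac13(\nu_1-2\nu_2)_++\tfrac23\min\{\nu_2,\nu_1/2\}=\tfrac13\nu_1 .$$
By Lemma 1 and Pinsker's inequality, the actual distance is at most $2\sqrt{2\Delta\ell^2/N^2}$.

*- From $O^2$ to $O^3$.* Condition on $W$, on $h$, and on the multiset $\mathcal U=\{\tilde X_k:k>j\}$. This multiset has $M\ge3N/4$ elements, of which $u$, say, differ from $\bot$. The $\tilde G_k$ are then i.i.d. and independent of the $\tilde X_k$. By exchangeability, the two sequences differ only in that $O^2$ samples $\mathcal U$ without replacement and $O^3$ with replacement.

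For an urn with two colors, $\ell$ draws with and without replacement are within distance $4\ell/M$ [16, Theorem 4]. This handles the positions of the entries other than $\bot$. Given $m$ such positions, their values are within distance $m(m-1)/(2u)$, which bounds the probability of a repetition. With replacement, $\mathbb E\,m(m-1)\le\ell^2u^2/M^2$. The conditional distance is therefore at most $4\ell/M+\ell^2u/(2M^2)$.

Since $(a-2b)_+\le12(\sqrt a-\sqrt b)^2$ for $a,b\ge0$, and squared Hellinger distance is at most KL,
$$\mathbb E\frac uM=\mathbb E\sum(\nu_1-2\nu_2)_+\le24\,\mathbb E\big[\mathrm{KL}(\nu_1\|\mu)+\mathrm{KL}(\nu_2\|\mu)\big]\le24\,\mathbb E\,\mathrm{KL}(\nu\|\mu\times\mu)\le\frac{48\Delta}N .$$
So the distance is $O(\ell/N+\Delta\ell^2/N^2)$.

*- Conclusion.* By (1), for large $C_2$ the laws of $O^0$ and $O^3$ are within $0.1$. Given a sequence, label its entries by $h^*$ and pass the first $n_i$ entries of each source $i$ to the test. Reject if some source has too few.

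On $O^0$, a shortage has probability at most $0.1$ for large $C_1$, so we accept with probability at least $0.7$.

Given $(W,h,\mathcal U)$, the sequence $O^3$ is i.i.d. from a law that vanishes on $D_h$. If this law gives no mass to some source with $n_i\ge1$, we reject. Otherwise extend the sequence indefinitely, which can only increase acceptance. The test then receives independent samples from sources on whose supports $h=h^*$. These form a noiseless problem with solution $h\in\mathcal G$, so we accept with probability at most $0.2$. This is a contradiction. ∎

**Remark 2 (One source).** Let $K=1$ and let $\mathcal G$ be the far classifiers. Those with $\lambda(h)>t$ are refuted by $\tilde O(dn/t)$ points, by the $\epsilon$-net theorem [17]. Taking $t=\sqrt d$, all of $\mathcal G$ is refuted by $\tilde O(n\sqrt d)$ points. Taking $t=n$ recovers the quadratic bound.

With several sources we do not know which one refutes the classifiers with $\lambda(h)>t$, and must find out while sampling. Call $g,g'\in\mathcal H$ **conflicting** if both fit all data bought so far and $Q_X(g\ne g')>\epsilon$.

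> **Algorithm 1.** Whenever no conflicting pair exists, including at the start, stop and return any consistent classifier. For $B=c_{\min},2c_{\min},4c_{\min},\dots$, run the following epoch $\lceil3\log(1/\delta)\rceil$ times, using only sources with $c_i\le B$.
>
> Put $b_i=B/c_i$, $\;t=\sqrt{1+d/K}$, $\;\Lambda=\log(2dK(2+B/c_{\min}))$, and $R=\lceil C(d+K)\Lambda^2\rceil$.
>
> 1. Buy $\lceil Ct\log^2(eK)b_i\rceil$ points from each source. Set $u_i=1$ and $T_i=\emptyset$.
> 2. Repeat for $R$ rounds:
>    - (a) Enlarge each $T_i$ with fresh points from source $i$ to size $\lceil u_ib_i/t\rceil$.
>    - (b) Pick a conflicting pair. Buy fresh points one at a time, from source $i$ with probability proportional to $u_ib_i$, until a member of the pair errs. Add $1$ to the $u_i$ of the last source used.
>
> Abandon the epoch before its cost exceeds $C'Kt\Lambda^3B$.

**Theorem 4 (Noiseless upper-bound).** *Under (NL), Algorithm 1 is $(\epsilon,0)$-valid. For every class, all prices and every problem with $\mathrm{OPT}<\infty$, it stops with probability at least $1-\delta$ at cost*
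$$O\Big(\big(K+\sqrt{Kd}\big)\,\log^3\!\big(dK(2+\mathrm{OPT}/c_{\min})\big)\,\log(1/\delta)\Big)\cdot\mathrm{OPT}.$$

*Proof.* Validity holds because $h^*$ is always consistent. If $\mathrm{OPT}=0$, the algorithm stops at once. Otherwise we show that an epoch with $B\ge\mathrm{OPT}$ stops it with probability at least $1/3$, whatever happened before. Since $Kt\le K+\sqrt{Kd}$, summing the cost limits then gives the theorem.

Let $(n_i)$ be an optimal allocation and put $f_i=n_i/b_i$. Then $\sum_if_i\le1$, and $n_i=0$ for sources that the epoch excludes. By Proposition 1 and Theorem 3, with probability at least $0.4$ every far classifier consistent after Step 1 has $\lambda(h)>t$. Condition on this event, and ignore the cost limit for now.

*- A potential.* In a round with pair $g,g'$, let
$$p_i=P_i(g\ne h^*\text{ or }g'\ne h^*),\qquad a=\sum_iu_ib_ip_i .$$
One member of the pair is far, so $\sum_if_ib_ip_i>t$. The round ends at source $i$ with probability $u_ib_ip_i/a$. Hence $\Phi=\sum_if_i\log u_i$ increases in conditional expectation by at least
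$$\sum_i f_i\,\frac{u_ib_ip_i}{a}\cdot\frac1{2u_i}\ge\frac t{2a}.$$
Since $0\le\Phi\le\log(R+1)$,
$$\mathbb E\sum_{\text{rounds}}\frac1a\le\frac{2\log(R+1)}t.\tag{2}$$

*- Cost.* By Wald's identity, Step 2(b) has conditional expected cost $B\sum_iu_i/a\le B(K+R)/a$. Step 2(a) costs at most $(K+R)B/t+KB$ in total, and Step 1 costs $O(Kt\Lambda^2B)$. By (2) and $d+K=Kt^2$, the expected cost of the epoch is $O(Kt\Lambda^3B)$. For large $C'$ the limit is exceeded with probability at most $0.05$.

*- Termination.* View each $T_i$ as a prefix of an i.i.d. stream. Its length is at most $\bar N=\lceil(R+1)B/c_{\min}\rceil$. Fix lengths $N_i\le\bar N$ and $\Gamma\ge8$. The probability that some $h$ with $\sum_iN_iP_i(h\ne h^*)>\Gamma$ fits these prefixes is at most $2(2K\bar N+1)^d2^{-\Gamma/2}$. This is the usual double-sample bound; its proof only swaps each point with its own independent copy, so it permits different sources.

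Take a union bound over the $(\bar N+1)^K$ vectors of lengths, with $\Gamma=C_3(d+K)\log(2K\bar N)$. With probability at least $0.95$, every round then has
$$a\le t\sum_i|T_i|p_i\le2t\Gamma .$$
On this event, executing all $R$ rounds forces $\sum1/a\ge R/(2t\Gamma)$. By (2) and Markov's inequality, that has probability at most $4\Gamma\log(R+1)/R$. Since $\Gamma\log(R+1)=O((d+K)(\Lambda+\log C)^2)$, this is at most $0.05$ for large $C$.

The epoch thus stops the algorithm with probability at least $0.4\cdot0.85>1/3$. ∎

### 5.2 Noisy sources

With noise we use a confidence set, each member of which would be *exactly* a solution after a small change of the source. Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $v=d$ under (BN) and $v=\mathfrak s$ under (RCS).

**Lemma 2.** *Let $\delta'\le0.1$. From $N\ge2$ points of a source $P$ one can compute $\hat{\mathcal H}\subset\mathcal H$ such that the following holds with probability at least $1-\delta'$. The set contains $h^*$, and every $h\in\hat{\mathcal H}$ is a solution, in the same model, for some source $P'$ with*
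$$H^2(P,P')\le C_4\,v\log^3(N/\delta')/N .$$

The proof is in Appendix B. Under (BN) it uses the confidence set of [1]. Under (RCS) it compares $h$ with all mixtures of other classifiers.

> **Algorithm 2.** If $\mathcal H$ has $Q_X$-diameter at most $\epsilon$, return any member. Otherwise, for $k=1,2,\dots$, with $B=2^{k-1}c_{\min}$:
>
> 1. From each source with $c_i\le B$, buy $\lceil Cv\log^3(vK2^k/\delta)\,B/c_i\rceil$ fresh points, and form the set of Lemma 2 with $\delta'=\delta/(K2^k)$.
> 2. If the intersection of these sets is nonempty and has $Q_X$-diameter at most $\epsilon$, return any member.

**Theorem 5 (Noisy upper-bounds).** *For every class and all prices, Algorithm 2 is $(\epsilon,\delta)$-valid. It has ratio $\tilde O(Kd)$ under (BN) and $\tilde O(K\mathfrak s)$ under (RCS).*

*Proof.* With probability at least $1-\delta$, the conclusion of Lemma 2 holds for all sets formed. Every intersection then contains $h^*$, which gives validity.

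Suppose $B\ge\mathrm{OPT}$, let $(n_i)$ be an optimal allocation, and let $h$ lie in the intersection. For large $C$, Lemma 2 gives sources $P_i'$ with solution $h$ and $H^2(P_i,P_i')\le c_i/(4B)$. If $c_i>B$ then $n_i=0$, and we take any $P_i'$ labeled by $h$. The laws of the certificate's data under the two problems are within total variation
$$\Big(\sum_in_iH^2(P_i,P_i')\Big)^{1/2}\le\tfrac12 .$$
By Proposition 1, $h$ is not far. So the algorithm stops by the first $B\ge\mathrm{OPT}$, and each iteration costs $\tilde O(KvB)$. ∎

## 6 Adding Labeled Target Data

Suppose labeled target points are also for sale, at price $c_0$. They come from a further source $P_0$, which satisfies the model's noise condition and is known to have marginal $Q_X$. Under (NL) or (BN), target excess risk and $Q_X(\hat h\ne h^*)$ agree within a factor $3$, so Definition 1 remains the appropriate goal. Let $\kappa=K+\sqrt{Kd}$ under (NL) and $\kappa=Kd$ under (BN).

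**Proposition 2.** *In either model there is an $(\epsilon,\delta)$-valid procedure with the following property. If some $\epsilon/4$-certificate for the problem buys $n_0$ target labels and spends $B_0$ on the sources, then with probability at least $1-\delta$ the procedure stops at cost $\tilde O(d\,c_0n_0+\kappa B_0)$. The factor $d$ is necessary for every class.*

*Proof.* Use Algorithm 1 or 2, with $c_0$ included in $c_{\min}$, and start the doubling at $B=c_{\min}/\kappa$. Begin each epoch or iteration by buying $\lfloor\kappa B/c_0\rfloor$ target labels. Under (NL), keep only the classifiers consistent with them. Under (BN), keep those in their confidence set from Appendix B, and replace $K$ by $K+1$ in $\delta'$.

Once $\kappa B$ exceeds $dc_0n_0$ by a suitable logarithmic factor, all remaining $h$ satisfy $n_0Q_X(h\ne h^*)\le0.1$. This holds with probability $0.99$ per epoch under (NL), and on the confidence event under (BN).

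Let $\mathcal G$ be the far classifiers satisfying this inequality. For $h\in\mathcal G$, relabeling $P_0$ by $h$ on $\{h\ne h^*\}$ changes the law of $n_0$ points by at most $0.1$. Feed the test of Proposition 1 with points simulated from $P_0$. It becomes a source-only test that accepts $I$ with probability at least $0.8$, and problems with solution in $\mathcal G$ with probability at most $0.2$. The proofs of Theorems 4 and 5 use nothing more.

For necessity, let $Q_X$ be uniform on $d$ shattered points, let every source be a point mass at one of them, and take $\epsilon=0.1$, unit prices and no noise. A certificate checks $h^*$ with $O(1)$ target labels. For a uniformly random labeling and large $d$, any output based on at most $d/2$ purchases has error above $\epsilon$ with conditional probability at least $1/2$. A valid procedure therefore stops that early with probability at most $0.2$. ∎

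**Remark 3 (What remains open).** We do not treat target labels with unrestricted noise. For growing $K$ our benchmark is the best fixed allocation, and we do not know whether Theorem 4 extends to sequential benchmarks. With noise, we determine the ratio of an individual class only up to a polynomial in general.

## A Lower-Bounds Proofs

The first lemma hides one informative source among $K$.

**Lemma 3.** *For each $i$, let $\Pi_i^0,\Pi_i^1$ be priors on $P_i$ under which the laws of $m$ points are within total variation $0.1$. A* null *problem draws every source independently from its $\Pi^0$. A* planted *problem draws one source from its $\Pi^1$ instead. Suppose that, for a fixed function $f$, planted problems have a solution at $Q_X$-distance $0$ from $f$, and null problems have a solution at distance more than $2\epsilon$ from $f$.*

*Then every $(\epsilon,0.1)$-valid procedure, on some planted problem, stops within $K(m+1)/10$ purchases with probability at most $0.4$.*

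*Proof.* Truncate the procedure at this budget. Under the null prior, some source $i$ receives at most $(m+1)/10$ purchases on average, hence more than $m$ with probability at most $0.1$. By validity, the procedure outputs a classifier within $\epsilon$ of $f$ with probability at most $0.1$.

Now plant at $i$. Couple the first $m$ points of source $i$ optimally, and the other sources identically. The two runs differ with probability at most $0.2$. So the planted run outputs within $\epsilon$ of $f$ with probability at most $0.3$. By validity, it outputs anything else with probability at most $0.1$. ∎

From here on, $r$ exceeds a large universal constant and $L=\lceil\log_2r\rceil$.

**Lemma 4.** *There are priors $\pi^+,\pi^0$ on $\theta\in[0,1]^r$ such that under $\pi^+$ all $\theta_j\ge L^{-2}$, under $\pi^0$ at least $r/(2L)$ coordinates vanish, and the following holds.*

*Let $0<\tau\le1$ and let $\varphi:[0,1]\to[-1,1]$ be affine. Let $M_\theta$ be the law of $(j,z)$, where $j$ is uniform on $[r]$ and $z\in\{\pm1\}$ has conditional mean $\tau\varphi(\theta_j)$. For $m\le r/\tau^2$, the two mixtures of $M_\theta^m$ are within total variation $0.02$.*

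*Proof.* Give the nodes $\sin^2(k\pi/2L)$, $0\le k\le L$, weight $2/L$, except for weight $1/L$ at the two ends. For $0\le q<L$ we have $\sum_{k=0}^{2L-1}(-1)^k\cos(qk\pi/L)=0$. So the even and the odd nodes carry probability measures with equal moments of all orders below $L$. The odd nodes are at least $L^{-2}$, and the even measure has mass $1/L$ at $0$.

Draw the coordinates i.i.d. from one of these measures, and condition on the observed indices. If $j$ occurs $m_j$ times, its signs have density $\mathbb E\prod_l(1+\tau\varphi(\theta_j)z_l)$ with respect to the uniform law. Expand the product. The terms of degree below $L$ agree under the two measures, so by Cauchy–Schwarz and Parseval the distance for this index is at most
$$\Big(\sum_{k\ge L}\binom{m_j}k\tau^{2k}\Big)^{1/2}.$$
Since $\mathbb E\binom{m_j}k\le(m/r)^k/k!$, the total distance is at most $r\sqrt{2/L!}$, which tends to $0$.

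Finally, condition the even prior on having at least $r/(2L)$ zeros. This removes probability at most $e^{-r/(8L)}$. ∎

We also use identity testing [18]. A known distribution supported on $O(r)$ points can be distinguished from all distributions at total variation at least $\xi$ from it, with error probability $0.1$, using $O(\sqrt r/\xi^2)$ samples.

*Proof of Theorem 1.* Throughout, $Q_X$ is a point mass at $x_0$, $\epsilon=1/4$ and $f=0$. Each certificate samples only the planted source, and outputs $0$ if its test accepts. It is valid if the test rejects with probability at least $0.9$ whenever a solution has $h(x_0)=1$.

*- The bound $\Omega(K)$.* Let $\mathcal H=\{0,\mathbb 1_{\{x_0,x_1\}}\}$. Null sources always emit $(x_2,0)$, and the planted source always emits $(x_1,0)$. Seeing $(x_1,0)$ four times is a certificate in all three models. Lemma 3 with $m=0$ gives ratio $\Omega(K)$. This covers bounded $d/K$ in (a), bounded $d$ in (b), and bounded $\mathfrak s$ in (c).

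*- Part (a).* Let $r=\lfloor d/K\rfloor$, $\tau=1$ and $\varphi(\theta)=2\theta-1$. Source $i$ emits the point $(i,j,z)$ with label $0$, where $(j,z)\sim M_\theta$. Thus $(i,j,+1)$ has mass $\theta_j/r$. Null sources use $\pi^0$, and the planted source uses $\pi^+$.

Let $\mathcal H$ contain $0$ and the indicators of all sets consisting of $x_0$ and, for every $i$, at least $r/(2L)$ points $(i,j,+1)$. Then $|\mathcal H|\le2^{Kr}\le2^d$. A null problem has a solution with $h(x_0)=1$, supported on points of source mass zero. A planted problem has solution $0$. By Lemmas 3 and 4, $Kr/10$ purchases are needed.

On the planted source, every $h\ne0$ has excess risk at least $1/(2L^3)$. Any source for which such an $h$ is optimal is therefore at distance at least $1/(4L^3)$. Identity testing gives $\mathrm{OPT}=O(\sqrt rL^6)$, so the ratio is $\tilde\Omega(K\sqrt r)=\tilde\Omega(\sqrt{Kd})$.

*- Part (b).* Source $i$ has uniform marginal on its own copy of $\mathbb F_2^d$. For $\theta\ne0$, let $h_{i,\theta}(x)=\langle\theta,x\rangle$ on copy $i$, and $0$ elsewhere. Let $\mathcal H$ consist of these and $\mathbb 1_{\{x_0\}}$. Its VC dimension is at most $d$.

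Null sources have independent Bernoulli$(1/3)$ labels, so $\mathbb 1_{\{x_0\}}$ is a solution. The planted source has $P_i(Y=1\mid x)=\frac23h_{i,\theta}(x)$ with $\theta$ uniform, so $h_{i,\theta}$ is a solution.

Under the null source, the one-point likelihood ratios for $\theta$ and $\theta'$ have inner product $1+\frac12\mathbb 1\{\theta=\theta'\}$. For $m=d$ points, the $\chi^2$-divergence of the mixture is thus $((3/2)^d-1)/(2^d-1)$. Lemma 3 applies once $d\ge12$.

The statistic $h_{i,\theta}(X)(Y-1/3)$ has mean $1/6$ on the planted source. Its mean is at most $0$ on any (BN) source with solution $\mathbb 1_{\{x_0\}}$. Hence $\mathrm{OPT}=O(1)$, and the ratio is $\Omega(Kd)$.

*- Part (c).* Let $r=\mathfrak s-1$, and let $\mathcal H$ be the singletons on $\{x_0,x_1\}\cup[r]$. It has VC dimension $1$ and star number $r+1$. Call $P(x,1)-P(x,0)$ the *gain* of $x$. The optimal singletons are those of largest gain.

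Put $q=1/2$, $\tau=1/r$, $\varphi(\theta)=L^{-2}-\theta$ and $g=q\tau/(rL^2)$. With probability $q$, a source draws $(j,z)\sim M_\theta$ and emits $(j,(1+z)/2)$. Otherwise it emits $x_1$, labeled by a coin.

Null sources use $\pi^+$ and a fair coin. All gains are then at most $0$, and both $x_0$ and $x_1$ are optimal. The planted source uses $\pi^0$, so the points of $V_0=\{j:\theta_j=0\}$ have the largest gain, $g$. Its coin is biased so that $x_1$ also has gain $g$. Thus $\mathbb 1_{\{x_1\}}$ solves the planted problem. The bias is $O(r^{-2})$, which changes the law of $r^3$ points by $O(r^{-1/2})$. Lemmas 3 and 4 apply with $m=r^3$.

The certificate draws $n=\lceil Cr^2L^6/q\rceil$ points. It accepts if they all lie in the support of the planted source and the total empirical gain of $V_0$ is at least $|V_0|g/2$.

This empirical gain has variance at most $2q/n$, and $|V_0|g\ge q\tau/(2L^3)$. By Chebyshev's inequality, it is within $|V_0|g/5$ of its mean with probability at least $0.95$. So the planted source is accepted.

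Now let $\mathbb 1_{\{x_0\}}$ be optimal for $P'$. If $P'$ has mass more than $g/4$ outside the support, the first check rejects with probability at least $0.9$, since $ng\ge C$. Otherwise $x_0$, and hence every point, has gain at most $g/4$, and the second check rejects. Thus $\mathrm{OPT}=O(r^2L^6)$, and the ratio is $\tilde\Omega(Kr)$. ∎

*Proof of Theorem 2.*

*- The bound $\sqrt d$.* For bounded $d$, let source and target be a point mass where two classifiers disagree. Then OPT is bounded, and a valid procedure stops without a purchase with probability at most $0.2$.

For large $d$, let $r=\lfloor d/2\rfloor$ and name $2r$ shattered points $(j,z)$. Use the source of part (a). Let $Q_X$ be uniform on the points $(j,+1)$, with $\epsilon=1/(5L)$ and $f=0$. A null problem has a solution at distance at least $1/(2L)>2\epsilon$ from $f$, so $r/10$ purchases are needed.

On a planted source, every $h$ with $Q_X(h\ne0)>\epsilon/4$ has excess risk at least $1/(20L^3)$. Identity testing gives a certificate of size $O(\sqrt rL^6)$ that is valid in all three models.

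*- Extracting a structure.* For the bound $\mathfrak s/d^2$ we may assume $\mathfrak s\ge C'(d\log(2\mathfrak s))^2$. Take a largest star $S$, flip labels so that its center is $0$, and view classifiers as subsets of $S$. By the $\epsilon$-net theorem, some $F_0\subset S$ of size at most $\mathfrak s/2$ meets every classifier of size more than $k=\lceil Cd\log\mathfrak s\rceil$.

Let $U(T)$ be the union of the classifiers that avoid $F_0$ and contain $T$. Then $U(\emptyset)=S\setminus F_0$. Starting from $T=\emptyset$, add points of $U(T)\setminus T$ one at a time until $U(T)=T$. This takes at most $k$ steps. So at some step $T\to T\cup\{x_0\}$, the set $V'=U(T)\setminus U(T\cup\{x_0\})$ has size at least $\mathfrak s/(4k)$.

For $j\in V'$, choose a classifier $h_j\supset T\cup\{j\}$ avoiding $F_0$, and join $j$ to the other points of $h_j\cap V'$. This graph has average degree at most $2k-2$. By Turán's theorem it has an independent set $V$ of size $r\ge\mathfrak s/(8k^2)$.

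Let $F$ be the labeled set with labels $1$ on $T$ and $0$ on $F_0$. Then:

1. some classifier consistent with $F$ has $h(x_0)=1$, and every such classifier vanishes on $V$;
2. for $j\in V$, the classifier $h_j$ is consistent with $F$, and within $V$ it equals $1$ exactly at $j$.

*- The problems.* Let $Q_X,\epsilon,f$ be as in Theorem 1, and put $q=1/(1+4|F|)$. The source gives mass $4q$ to each labeled point of $F$. It gives mass $q$ to $V$, distributed as in part (c), with $\tau,\varphi,g,V_0$ defined as there.

Optimal classifiers are consistent with $F$. Under $\pi^+$, the classifier in item 1 is optimal. Under $\pi^0$, item 2 shows that no optimal classifier vanishes on $V$, so all have $h(x_0)=0$.

Among $m=\lfloor r^3/(20q)\rfloor$ points, more than $r^3$ fall in $V$ with probability at most $0.05$. By Lemmas 3 and 4, $\Omega(r^3/q)$ purchases are needed.

*- The certificate.* Use the test of part (c) with $n=\lceil C(r^2L^6+\log\mathfrak s)/q\rceil$. Require in addition that $V$ have empirical mass at most $3q/2$, and each labeled point of $F$ at least $7q/2$. By Chernoff's bound and the calculation in (c), the planted source passes with probability at least $0.9$.

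A source $P'$ is rejected with probability at least $0.9$ unless $P'(V)\le2q$, each labeled point of $F$ has mass at least $3q$, and the mass outside the support is at most $g/4$. In that remaining case, any optimal $h$ is consistent with $F$, since otherwise $R_{P'}(h)-R_{P'}(h_j)\ge3q-2q-g/4>0$. If also $h(x_0)=1$, then $h$ vanishes on $V$, and comparison with $h_j$ shows that each $j\in V$ has gain at most $g/4$. The gain check then rejects as before.

Thus $\mathrm{OPT}\le n$, and the ratio is $\tilde\Omega(r)=\tilde\Omega(\mathfrak s/d^2)$. Finally, $\max\{\sqrt d,\mathfrak s/d^2\}\ge\mathfrak s^{1/5}$. ∎

## B Proof of Lemma 2

Write $\hat P$ for the empirical measure, and $Pf$ for the mean of $f$ under $P$.

*- Bounded noise.* Let $\hat h$ be an empirical risk minimizer and $A=(d\log N+\log(1/\delta'))/N$. For a suitable universal $c$, take
$$\hat{\mathcal H}=\Big\{h:\ R_{\hat P}(h)-R_{\hat P}(\hat h)\le c\sqrt{\hat P(h\ne\hat h)A}+cA\Big\}.$$
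Condition (BN) implies the Bernstein condition with exponent $1$. By [1, Lemma 1 and proof of Theorem 3], with probability at least $1-\delta'$ this set contains $h^*$ and all its members have $P(h\ne h^*)=O(A)$. Obtain $P'$ by labeling $\{h\ne h^*\}$ according to $h$. It satisfies (BN) with solution $h$, and $H^2(P,P')\le2P(h\ne h^*)$.

The rest of the proof concerns (RCS).

*- Notation.* Let $\sigma_h(x,y)$ be $1$ if $h(x)\ne y$, and $-1$ otherwise. Then $R_P(h)-R_P(g)=P(\sigma_h\mathbb 1\{g\ne h\})$. Define the polytope
$$\mathcal W_h=\Big\{w=\sum_{g\in\mathcal H}a_g\mathbb 1\{g\ne h\}:\ a_g\ge0,\ \max_xw(x)\le\tfrac1{12}\Big\}.$$
For $w\in\mathcal W_h$, put $u_j=1-e^{-2^jw}$ and $u=u_0$. Note that $0\le w-u\le u^2$.

*- Concentration.* For fixed $h$, the unions of sets $\{g\ne h\}$ form a class of VC dimension at most $\mathfrak s$. Indeed, if a union picks out a single point of a shattered set, then so does one of its members, and hence the shattered set is a star.

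Let $U,U'$ range over such unions. As $h$ also varies, the sets $\{x\in U\cap U',\ \sigma_h=\pm1\}$ have at most $2(m+1)^{d+2\mathfrak s}$ traces on $m$ points. Put $A=C\mathfrak s\log(N/\delta')/N$. By the relative deviation inequalities [19, Theorem 5.1], with probability at least $1-\delta'$,
$$|(\hat P-P)f|\le\vartheta\,P|f|+A/\vartheta\qquad\text{for all }\vartheta\in(0,1],\tag{3}$$
simultaneously for all $f=\mathbb 1_{U\cap U'}$ and $f=\sigma_h\mathbb 1_{U\cap U'}$.

Form $U$ and $U'$ independently, including each set $\{g\ne h\}$ independently with probability $1-e^{-2^ja_g}$. Then $\mathbb E\,\mathbb 1_{U\cap U'}=u_j^2$. By averaging, (3) holds for $f=u_j^2$ and $f=\sigma_hu_j^2$.

Let $J=\lceil\log_2N\rceil$ and $\alpha=J^2A$. From $u_{j+1}=2u_j-u_j^2$ we get
$$u=\sum_{j<J}2^{-j-1}u_j^2+2^{-J}u_J,\qquad u_j\le2^ju .$$
Apply (3) to the $j$-th term with $\vartheta=2^{-j}/J$, and bound the deviation of the remainder by $2/N$. Apply (3) also to $u^2$ with $\vartheta=1/2$. For all $h$ and $w\in\mathcal W_h$, this gives
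$$|(\hat P-P)(\sigma_hu)|\le\tfrac12Pu^2+\alpha,\qquad|(\hat P-P)u^2|\le\tfrac12Pu^2+2\alpha.\tag{4}$$

*- The confidence set.* Define
$$\hat{\mathcal H}=\big\{h:\ \hat P(\sigma_hu)\le3\hat Pu^2+7\alpha\ \text{ for all }w\in\mathcal W_h\big\}.$$
For $h=h^*$, optimality gives $P(\sigma_hw)\le0$, so $P(\sigma_hu)\le Pu^2$. By (4),
$$\hat P(\sigma_hu)\le\tfrac32Pu^2+\alpha\le3\hat Pu^2+7\alpha .$$
Hence $h^*\in\hat{\mathcal H}$. Conversely, for $h\in\hat{\mathcal H}$ and $w\in\mathcal W_h$, (4) gives
$$P(\sigma_hw)\le\hat P(\sigma_hu)+\tfrac32Pu^2+\alpha\le6Pw^2+14\alpha.\tag{5}$$

*- Making $h$ optimal.* Fix $h\in\hat{\mathcal H}$. Let $w^*$ maximize $P(\sigma_hw)-6Pw^2$ over $\mathcal W_h$, and put $\psi=12w^*\in[0,1]$. By first-order optimality, $w^*$ also maximizes the linear function $w\mapsto P((\sigma_h-\psi)w)$ over $\mathcal W_h$. Linear programming duality gives a nonnegative measure $\pi$ on $\mathcal X$ such that
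$$P\big((\sigma_h-\psi)\mathbb 1\{g\ne h\}\big)\le\pi(g\ne h)\quad\text{for all }g\in\mathcal H,\qquad\frac{\pi(\mathcal X)}{12}=P\big((\sigma_h-\psi)w^*\big).$$
By (5), the last expression is at most $14\alpha-P\psi^2/24$. Hence $\pi(\mathcal X)+P\psi^2=O(\alpha)$.

Define the nonnegative measure
$$P''(x,y)=\big(1-\sigma_h(x,y)\psi(x)\big)P(x,y)+\pi(x)\mathbb 1\{y=h(x)\}.$$
The dual constraints say that $P''(\sigma_h\mathbb 1\{g\ne h\})\le0$ for every $g$, so $h$ is optimal under $P''$. Moreover,
$$\|\sqrt{P''}-\sqrt P\|_2^2\le2P\psi^2+2\pi(\mathcal X)=O(\alpha).$$
Let $P'$ be $P''$ normalized. Since $\sqrt P$ is a unit vector, normalizing at most doubles this Euclidean distance. If $P''=0$, then $\alpha=\Omega(1)$, and any $P'$ labeled by $h$ will do. In both cases $H^2(P,P')=O(\alpha)=O(\mathfrak s\log^3(N/\delta')/N)$. ∎
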